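# Convex Image Classes in Radon Cumulative Distribution Transform Space: Two Corners Force Translation and Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace classifiers based on the Radon Cumulative Distribution Transform (R-CDT) model each image class as a convex set in transform space. We study when such a set consists of images, which we take to be compactly supported probability measures in the plane. We show that a line segment in R-CDT space satisfies the moment conditions of the Radon transform exactly when it comes from two commuting, monotonically related pencils of self-adjoint operators. From this we derive a rigidity theorem. Suppose that a template is not supported on a line, and that the convex hull of its support has two singular boundary points (corners, or points near which the curvature is unbounded). Then every convex class containing it consists of its translates and isotropic scalings. No group structure and no regularity of the template or the deformations is assumed. The hypothesis is sharp in two respects. Every convex body with $C^{1,1}$ boundary supports an infinite-dimensional convex class of continuous images, and one corner does not suffice for measures with an atom. We also prove stability, generic rigidity, and a version in higher dimensions for hulls with two vertices.

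## I. Introduction

Many image classification problems concern a few templates observed under unknown deformations. The resulting classes are usually far from convex in image space. The cumulative distribution transform (CDT) [1] and its two-dimensional extension, the R-CDT [2], were designed to simplify this geometry.

Shifat-E-Rabbi et al. [3] built a nearest subspace classifier on this idea. Their generative model deforms each projection of a template by an increasing function $g^\theta$. If the inverse deformations form a convex set, then so does the transformed class. Translations and isotropic scalings fit the model. The authors ask which other problems do, and leave the analysis to future work.

The difficulty is that the model acts on projections, and deformed projections need not be the projections of an image. The scope of the model therefore depends on which line segments lie in the range of the R-CDT. These segments are also the geodesics that realize the sliced Wasserstein distance, and their points are the Radon barycenters of [4].

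Earlier results are of two kinds. The first gives conditions on the deformations. Sufficient conditions for convexity appear in [3], [5]. For the related linear optimal transport transform, Aldroubi, Li and Rohde [6] show that only translations and isotropic scalings have the composition property for *all* templates. The second kind gives counterexamples. Park and Slepčev [7] and Kitagawa and Takatsu [8] exhibit particular pairs of measures that no sliced Wasserstein geodesic joins. These results do not determine the segments that start at a given template.

### Our contributions

All measures below have compact support.

- We characterize the segments in planar R-CDT space that satisfy the Radon moment conditions, in terms of commuting operator pencils (Theorem IV.1).
- We find every segment that starts at a planar measure whose convex hull has interior and two singular points. The other endpoint, which is arbitrary to begin with, must be a translated and scaled copy (Theorem V.1).
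- We construct infinite-dimensional convex classes on every $C^{1,1}$ convex body, and classes of measures whose hull has exactly one corner (Theorem V.2). For centrally symmetric hulls this gives a necessary and sufficient criterion (Corollary V.3).
- We show that rigidity is stable and holds for Baire-generic continuous images. In any dimension, it holds for measures that are not supported on a line and whose hull has two vertices (Corollaries V.5 and V.6).

Two ingredients come from earlier work. The first is the operator model. It uses the wandering subspace method of Lowdenslager and Rosenblum for the operator Fejér–Riesz theorem; see [9]. Hägg [10] has converted the Radon moment conditions of a single function into a family of self-adjoint operators, and obtained an ellipse criterion for the interior Radon problem. Our model treats a coupled pair of measures, and our examples also rely on ellipses.

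The second is the principle that non-round boundary points of a numerical range are approximate eigenvalues. It is due to Donoghue, Hildebrandt, Hübner, Salinas–Velasco and Hansmann; see [11]. We prove the variant that we need. The main new step is a Liouville argument, by which one such boundary point constrains the deformation of the entire image.

Section II collects notation, and Section III states the problem. Section IV develops the method and Section V gives the results. Sections VI and VII contain discussion and conclusions. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

Let $\mathcal P$ be the set of compactly supported Borel probability measures on $\mathbb R^2$. We identify a normalized intensity function with the measure that it defines. A *form* is a homogeneous polynomial in $\xi\in\mathbb R^2$. A *convex body* is a compact convex set with nonempty interior.

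| Symbol | Description |
|---|---|
| $\xi_\theta$ | $(\cos\theta,\sin\theta)$ |
| $\xi^\perp$ | rotation of $\xi$ by a right angle |
| $B(c,r)$ | closed disc with center $c$ and radius $r$ |
| $\mu^\xi$ | push-forward of $\mu$ under $x\mapsto x\cdot\xi$ |
| $\widetilde\varphi(t,\theta)$ | Radon transform of a function $\varphi$ |
| $\widehat\mu(u,\xi)$ | R-CDT of $\mu$ |
| $K_\mu$ | convex hull of the support of $\mu$ |
| $h_\mu(\xi)$ | $\max_{x\in K_\mu}x\cdot\xi$ |

### B. The Radon transform

The value $\widetilde\varphi(t,\theta)$ is the integral of $\varphi$ over the line $x\cdot\xi_\theta=t$.

**Property II-B.1** *(Moments)*: For every compactly supported measure or distribution $\mu$, the moment $\int t^n\,d\mu^\xi(t)=\int(x\cdot\xi)^n\,d\mu(x)$ is a form of degree $n$.

**Property II-B.2** *(Range, [12, Ch. I])*: Let $v(t,\theta)$ be smooth, vanish for $|t|\ge\delta$, and satisfy $v(-t,\theta+\pi)=v(t,\theta)$. Suppose that, for every $n\geq0$, the moment $\int t^nv(t,\theta)\,dt$ is a form of degree $n$ evaluated at $\xi_\theta$. Then $v=\widetilde f$ for a smooth function $f$ supported in $B(0,\delta)$.

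### C. Radon Cumulative Distribution Transform (R-CDT)

For $\mu\in\mathcal P$ and $0<u<1$, put
$$
\widehat\mu(u,\xi)=\inf\{t:\mu^\xi((-\infty,t])\ge u\}.
$$
The R-CDT of [3] with reference $r$ is obtained by substituting $\xi=\xi_\theta$ and $u=\int_{-\infty}^t\widetilde r(s,\theta)\,ds$. This substitution does not affect linear relations between transforms.

The function $\widehat\mu(\cdot,\xi)$ is nondecreasing and has law $\mu^\xi$. It is Lipschitz and positively homogeneous in $\xi$, and $\widehat\mu(u,-\xi)=-\widehat\mu(1-u,\xi)$ for almost every $u$. The transform determines $\mu$.

**Property II-C.1** *(Composition)*: If $\nu^\xi$ is the push-forward of $\mu^\xi$ under a continuous nondecreasing function $g$, then $\widehat\nu(\cdot,\xi)=g\circ\widehat\mu(\cdot,\xi)$.

**Property II-C.2** *(Embedding, [2], [3])*: The sliced Wasserstein distance is
$$
SW_2^2(\mu,\nu)=\frac1\pi\int_0^\pi\!\!\int_0^1|\widehat\mu(u,\xi_\theta)-\widehat\nu(u,\xi_\theta)|^2\,du\,d\theta .
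$$
Since $SW_2\le W_2$, the set $\mathcal P(B)$ of probability measures on a closed disc $B$ is compact in this metric.

### D. Singular boundary points

Let $K$ be a convex body. For $q\in K$, let $\rho(q)\ge0$ be the largest radius of a closed disc that contains $q$ and is contained in $K$.

**Definition II.1.** A point $p\in\partial K$ is *singular* if $\inf_{\partial K\cap U}\rho=0$ for every neighborhood $U$ of $p$.

Corners are singular. So are points of infinite curvature, such as $(\pm1,0)$ on the $C^1$ curve $|x_1|^{3/2}+|x_2|^{3/2}=1$. There are no singular points exactly when $\inf_{\partial K}\rho>0$. For convex bodies, this uniform inner disc condition is the usual geometric description of a $C^{1,1}$ boundary.

## III. Generative Model and Problem Statement

In [3], a template $\varphi$ and a set $\mathcal G_R$ of families of increasing diffeomorphisms generate the transformed class
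$$
\widehat{\mathbb S}=\{(g^\theta)^{-1}\circ\widehat\varphi:\ g^\theta\in\mathcal G_R\}.\tag{1}
$$
We retain only its convexity, and call $\mathbb S\subset\mathcal P$ a *convex class* if $\{\widehat\mu:\mu\in\mathbb S\}$ is convex.

**Example 1** *(Translation and scaling)*. We call $\nu$ a *homothetic copy* of $\mu$ if it is the push-forward of $\mu$ under $x\mapsto ax+b$ with $a\ge0$. Equivalently,
$$
\widehat\nu=a\widehat\mu+b\cdot\xi .
$$
The case $a=0$ gives a point mass. The homothetic copies of any $\mu$ form a convex class.

**Definition III.1.** Measures $\mu,\nu\in\mathcal P$ are *joined* if $(1-\lambda)\widehat\mu+\lambda\widehat\nu$ is the R-CDT of an element of $\mathcal P$ for every $\lambda\in[0,1]$. A measure is *rigid* if it is joined only to its homothetic copies. Otherwise it is *flexible*.

By Property II-C.2, two measures are joined exactly when a curve of length $SW_2(\mu,\nu)$ connects them.

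**Problem.** Determine which templates are rigid.

It is useful to drop the requirement that the intermediate measures be positive.

**Definition III.2.** The pair $(\mu,\nu)$ is *consistent* if, for all $j,k\ge0$,
$$
m_{jk}(\xi)=\int_0^1\widehat\mu(u,\xi)^j\,\widehat\nu(u,\xi)^k\,du
$$
is a form of degree $j+k$.

**Lemma III.3.** *If $(\mu,\nu)$ is consistent, then the projections encoded by $(1-\lambda)\widehat\mu+\lambda\widehat\nu$ satisfy the moment conditions of Property II-B.1 for all $\lambda\in[0,1]$. Otherwise they satisfy them for only finitely many $\lambda$. In particular, joined measures are consistent.*

*Proof.* The $n$th moment of these projections is
$$
\sum_{k=0}^n\binom nk(1-\lambda)^{n-k}\lambda^k\,m_{n-k,k}(\xi).
$$
The coefficients are a basis of the polynomials in $\lambda$ of degree at most $n$. Hence, if the sum is a form of degree $n$ for $n+1$ values of $\lambda$, so is each $m_{n-k,k}$. The converse is immediate. ∎

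## IV. Proposed Solution

### A. An operator model for segments

A *pencil* is a linear map $\xi\mapsto X_\xi$ from $\mathbb R^2$ to the bounded self-adjoint operators on a separable complex Hilbert space. If $X_\xi$ and $Y_\xi$ commute, their joint spectrum $\Gamma_\xi\subset\mathbb R^2$ is the spectrum of the normal operator $X_\xi+iY_\xi$. We call it *monotone* if
$$
(\alpha-\alpha')(\beta-\beta')\ge0\qquad\text{for all }(\alpha,\beta),(\alpha',\beta')\in\Gamma_\xi .
$$

**Theorem IV.1.** *A pair $\mu,\nu\in\mathcal P$ is consistent if and only if there are pencils $X,Y$ on a space $H$, and a unit vector $\Omega\in H$, such that for every $\xi$:*

1. *$X_\xi$ and $Y_\xi$ commute, and $\Gamma_\xi$ is monotone;*
2. *the spectral measures of $X_\xi$ and $Y_\xi$ at $\Omega$ are $\mu^\xi$ and $\nu^\xi$.*

*The pencils can be chosen so that, in addition,*

3. *$\max\operatorname{spec}X_\xi=h_\mu(\xi)$ and $\max\operatorname{spec}Y_\xi=h_\nu(\xi)$.*

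*Proof.* See Appendix A. ∎

The R-CDT depends nonlinearly on the direction, while the pencils depend on it linearly. In exchange, operators belonging to different directions need not commute.

### B. The effect of one singular point

**Lemma IV.2.** *Let $X,Y$ satisfy 1–3, let $K_\mu$ have nonempty interior, and let $p$ be a singular point of $K_\mu$. There are $b\in\mathbb R^2$, a unit direction $e$, and unit vectors $\psi_m\in H$ such that, for every $\xi$,*
$$
\|(X_\xi-p\cdot\xi)\psi_m\|\to0,\qquad\langle Y_\xi\psi_m,\psi_m\rangle\to b\cdot\xi,\tag{2}
$$
$$
X_e\ge p\cdot e,\qquad Y_e\ge b\cdot e,\tag{3}
$$
$$
(X_\xi-p\cdot\xi)(Y_\xi-b\cdot\xi)\ge0.\tag{4}
$$

*Proof.* See Appendix B. ∎

Inequality (4) holds in all directions, including those in which $p$ projects to the middle of the image. The next lemma turns it into an identity.

**Lemma IV.3.** *Let $X,Y$ be pencils such that $X_\xi Y_\xi=Y_\xi X_\xi\ge0$ for every $\xi$. Put $S=X+Y$, and suppose that $S_e\ge0$ for some $e\ne0$. Then there is a self-adjoint operator $R$, independent of $\xi$, with*
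$$
X_\xi=RS_\xi=S_\xi R\qquad\text{for every }\xi .
$$

*Proof.* For $z\in\mathbb C$, write $X(z)=X_{e^\perp}+zX_e$, and define $Y(z)$ and $S(z)$ likewise. Fix $\varepsilon>0$. If $\operatorname{Im}z\ge0$, the imaginary part of $S(z)+i\varepsilon$ is at least $\varepsilon$. This operator therefore has an inverse of norm at most $1/\varepsilon$. For a unit vector $\psi$, the function
$$
F_\varepsilon(z)=\langle X(z)(S(z)+i\varepsilon)^{-1}\psi,\psi\rangle
$$
is holomorphic near the closed upper half-plane, and is $O(1+|z|)$ on that half-plane.

For real $\tau$, the joint spectrum of $X(\tau),Y(\tau)$ lies in the set $\{\alpha\beta\ge0\}$. On this set $|\alpha/(\alpha+\beta+i\varepsilon)|\le1$. Thus $|F_\varepsilon|\le1$ on $\mathbb R$. By the Phragmén–Lindelöf theorem, $F_\varepsilon$ belongs to the Hardy space $H^\infty$ of the upper half-plane.

On $\{\alpha\beta\ge0\}$, define $r(\alpha,\beta)=\alpha/(\alpha+\beta)$, with $r(0,0)=0$. Put $R_\tau=r(X(\tau),Y(\tau))$. Then $0\le R_\tau\le1$ and
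$$
X(\tau)=R_\tau S(\tau)=S(\tau)R_\tau.\tag{5}
$$
By the spectral theorem, $F_\varepsilon(\tau)\to\langle R_\tau\psi,\psi\rangle$ pointwise and boundedly as $\varepsilon\to0$. Since $H^\infty$ is weak-\* closed in $L^\infty(\mathbb R)$, the limit belongs to $H^\infty$. It is real, so it is constant almost everywhere.

Let $\psi$ range over a countable dense set of unit vectors. It follows that $R_\tau$ equals a fixed operator $R$ for almost every $\tau$. Equation (5) at two such values of $\tau$ gives the claim by linearity. ∎

## V. Results

### A. Two singular points force rigidity

**Theorem V.1.** *Let $\mu\in\mathcal P$ not be supported on a line, and suppose that $K_\mu$ has at least two singular points. If $\nu\in\mathcal P$ and $(\mu,\nu)$ is consistent, then $\nu$ is a homothetic copy of $\mu$. In particular, $\mu$ is rigid.*

*Proof.* Take pencils satisfying 1–3 of Theorem IV.1. Apply Lemma IV.2 at singular points $p\ne p'$, and call the resulting points $b$ and $b'$. Translating $\mu$ or $\nu$ adds a scalar linear function to its pencil. We may therefore assume $p=b=0$.

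*Step 1: the scale factor.* By (4) at $p$, we have $X_\xi Y_\xi\ge0$. Testing this inequality on the vectors (2) belonging to $p'$ gives
$$
(p'\cdot\xi)(b'\cdot\xi)\ge0\qquad\text{for all }\xi .
$$
Since $p'\ne0$, this forces $b'=ap'$ for some $a\ge0$. We shall prove that $Y=aX$. By condition 2 of Theorem IV.1, this gives $\widehat\nu=a\widehat\mu$.

*Step 2: splitting the model.* Put $S=X+Y$. By (3) and (4), Lemma IV.3 applies to the pencils centered at $(p,b)$, and also to those centered at $(p',b')$. It gives self-adjoint operators $R,R'$ that commute with every $X_\xi$ and $Y_\xi$ and satisfy
$$
X_\xi=RS_\xi,\qquad X_\xi-p'\cdot\xi=R'\big(S_\xi-(1+a)\,p'\cdot\xi\big).
$$
Subtracting, we obtain
$$
(R-R')S_\xi=(p'\cdot\xi)\big(1-(1+a)R'\big).\tag{6}
$$
The subspaces $H_0=\ker(R-R')$ and $H_1=H_0^\perp$ reduce both pencils.

On $H_0$, the left side of (6) vanishes. Hence $R=R'=1/(1+a)$ there, and $Y=aX$ on $H_0$.

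On $H_1$, the operator $R-R'$ is injective. For $\xi\perp p'$, equation (6) gives $S_\xi=0$ on $H_1$, and hence $X_\xi=Y_\xi=0$ on $H_1$. Put
$$
\xi(\tau)=p'+\tau\,(p')^\perp .
$$
The restrictions of $X_{\xi(\tau)}$ and $Y_{\xi(\tau)}$ to $H_1$ are then commuting operators $A$ and $C$ that do not depend on $\tau$. If $H_1=\{0\}$ or $C=aA$, the proof is complete.

*Step 3: a spectral gap.* Otherwise, the joint spectrum of $A,C$ contains a point $(\alpha,\beta)$ with $\gamma:=\beta-a\alpha\ne0$. Consider the open interval
$$
U=\{\alpha+\kappa\gamma:\ 0<\kappa<1/(1+a)\}.
$$
Suppose that $t$ belongs to the spectrum of $X_{\xi(\tau)}$ on $H_0$. Then $(t,at)$ and $(\alpha,\beta)$ both lie in $\Gamma_{\xi(\tau)}$, so $(t-\alpha)(at-\beta)\ge0$. For $t\in U$, however, this product is $\kappa(a\kappa-1)\gamma^2<0$. The spectrum on $H_0$ therefore avoids $U$. Writing $\Omega_1$ for the component of $\Omega$ in $H_1$, we get
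$$
\mu\{x:\ x\cdot\xi(\tau)\in U\}=\langle\mathbf 1_U(A)\Omega_1,\Omega_1\rangle,\tag{7}
$$
and the right side does not depend on $\tau$.

*Step 4: the contradiction.* Let $\ell=\mathbb Rp'$. For $x\in\ell$, the value $x\cdot\xi(\tau)$ does not depend on $\tau$. By (7), the open sets
$$
O_\tau=\{x\notin\ell:\ x\cdot\xi(\tau)\in U\}
$$
therefore all have the same $\mu$-measure. For $x\notin\ell$ we have $|x\cdot\xi(\tau)|\to\infty$ as $\tau\to\infty$. By dominated convergence, the common measure is zero. The sets $O_\tau$ cover $\mathbb R^2\setminus\ell$, so $\mu$ is supported on $\ell$, contrary to the hypothesis. ∎

The hypothesis involves only the convex hull. It holds for every intensity pattern whose hull is a polygon. It also holds for every measure whose hull is a Baire-typical convex body, since such a body has infinite upper curvature at most of its boundary points [13].

### B. Fewer singular points allow large convex classes

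**Theorem V.2.** *Let $K\subset\mathbb R^2$ be a convex body without singular points, and let $p\in\mathbb R^2$. There is a family $\{\varphi_\chi\}$ of continuous probability densities, each with support $K$, such that*
$$
\{\varphi_\chi\}\qquad\text{and}\qquad\{\tfrac12\varphi_\chi+\tfrac12\delta_p\}
$$
*are both infinite-dimensional convex classes. In each class, no member is a homothetic copy of another.*

*Proof.* See Appendix C. ∎

If $p\notin K$, the measures of the second class have hull $\operatorname{conv}(K\cup\{p\})$, which has a corner at $p$. Thus "two" cannot be replaced by "one" in Theorem V.1.

**Corollary V.3.** *Suppose that the number of singular points of a planar convex body $K$ is not exactly one, as is the case when $K$ is centrally symmetric. Then $K$ is the hull of a flexible measure if and only if $\partial K$ is $C^{1,1}$. In that case the measure can be chosen to have a continuous density with support $K$.*

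*Proof.* Combine Theorems V.1 and V.2. Singular points of a centrally symmetric body occur in pairs. ∎

### C. Consequences for the generative model

**Corollary V.4.** *Let a convex class $\mathbb S\subset\mathcal P$ contain a measure $\varphi$ that satisfies the hypotheses of Theorem V.1. Then every member of $\mathbb S$ is a homothetic copy of $\varphi$, and*
$$
\widehat{\mathbb S}\subset\operatorname{span}\{\widehat\varphi,\ \cos\theta,\ \sin\theta\}.
$$
*If the class has the form (1), then each deformation satisfies $(g^\theta)^{-1}(t)=at+b\cdot\xi_\theta$ on the support of $\varphi^{\xi_\theta}$, with $a>0$ and $b$ independent of $\theta$.*

*Proof.* Every member is joined to $\varphi$, so Theorem V.1 applies. The last assertion follows from $(g^\theta)^{-1}\circ\widehat\varphi=a\widehat\varphi+b\cdot\xi_\theta$, since $(g^\theta)^{-1}$ is continuous and strictly increasing. ∎

### D. Stability and generic rigidity

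Let $\Delta(\mu,\nu)$ be the $SW_2$ distance from $\nu$ to the set of homothetic copies of $\mu$. It is an infimum of continuous functions of $(\mu,\nu)$, so it is upper semicontinuous. It vanishes only when $\nu$ is a homothetic copy, because the transforms of these copies form a closed cone.

**Corollary V.5.**

*(a) Let $B$ be a closed disc, let $\mu\in\mathcal P(B)$ be rigid, and let $\varepsilon>0$. There is $\delta>0$ with the following property. If $\mu',\nu\in\mathcal P(B)$, if $SW_2(\mu,\mu')<\delta$, and if every point of the segment from $\widehat{\mu'}$ to $\widehat\nu$ is within $\delta$ of the transform of an element of $\mathcal P(B)$, then $\Delta(\mu',\nu)<\varepsilon$.*

*(b) Let $K$ be any planar convex body. Among the continuous probability densities on $\mathbb R^2$ that vanish outside $K$, with the uniform metric, the rigid ones form a residual set.*

*Proof.* (a) Suppose that there are counterexamples $(\mu_n,\nu_n)$ with $\delta=1/n$. By compactness of $\mathcal P(B)$, we may assume $\nu_n\to\nu$. By compactness again, $\nu$ is joined to $\mu$. Thus $\Delta(\mu,\nu)=0$, which contradicts $\Delta(\mu_n,\nu_n)\ge\varepsilon$ and upper semicontinuity.

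(b) The space is complete, and densities with polygonal hull are dense in it. To see this, take a continuous cutoff that is positive exactly on the interior of a convex polygon nearly filling $K$. Multiply a given density by the cutoff, add a small multiple of the cutoff, and normalize. These densities are rigid by Theorem V.1.

For $n$ with $K\subset B(0,n)$, let $\mathcal O_n$ be the set of densities $\mu'$ such that $\Delta(\mu',\nu)<1/n$ for every $\nu\in\mathcal P(B(0,n))$ joined to $\mu'$. The intermediate measures of such a pair are supported in $B(0,n)$, since their projections in unit directions lie in $[-n,n]$. By (a), $\mathcal O_n$ contains a dense open set. Every element of $\bigcap_n\mathcal O_n$ is rigid. ∎

### E. Higher dimensions

The definitions of Section III, and Lemma III.3, apply unchanged in $\mathbb R^d$. A *vertex* of a compact convex set is a point whose normal cone has nonempty interior.

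**Corollary V.6.** *Let $d\ge2$, and let $(\mu,\nu)$ be a consistent pair of compactly supported probability measures on $\mathbb R^d$. If $\mu$ is not supported on a line and $K_\mu$ has two vertices, then $\nu$ is a homothetic copy of $\mu$.*

*Proof.* Take $\xi$ and $\xi'$ in the interiors of the normal cones at the vertices $p$ and $p'$, respectively. Put $Px=(x\cdot\xi,\,x\cdot\xi')$. Three fixed non-collinear points of $\operatorname{supp}\mu$ have non-collinear images under $P$, except on the zero set of a nonzero polynomial in $(\xi,\xi')$. Restrict $(\xi,\xi')$ to a nonempty product of open sets $V\times V'$ that avoids this zero set.

The planar pair $(P_\#\mu,P_\#\nu)$ is consistent, and $Pp$ and $Pp'$ are distinct corners of $PK_\mu$. By Theorem V.1, there is $a\ge0$ such that $\widehat\nu-a\widehat\mu$ is constant in $u$ at both $\xi$ and $\xi'$. Neither $\widehat\mu(\cdot,\xi)$ nor $\widehat\mu(\cdot,\xi')$ is constant. Hence $a$ is determined by $\xi$ alone and also by $\xi'$ alone, so it is constant on $V\times V'$.

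Put $b=\int x\,d\nu-a\int x\,d\mu$. By consistency,
$$
\int_0^1\big(\widehat\nu(u,\xi)-a\widehat\mu(u,\xi)-b\cdot\xi\big)^2\,du
$$
is a quadratic form in $\xi$. It vanishes on $V$, and therefore everywhere. ∎

## VI. Discussion

### When the convex model is exact

The convexity lemma of [3] is a statement about families of projections. Corollary V.4 shows what it allows when those families must come from images with a bounded field of view. For a template as in Theorem V.1, translations and isotropic scalings exhaust the model. One training image, together with the translation spanning set $\{\cos\theta,\sin\theta\}$ of [3], then spans the whole class.

Suppose that such a template is compared with any image that is not a homothetic copy. By Lemma III.3, all but finitely many points of the segment between them violate the moment conditions. Allowing negative intensities does not help, because these points have no compactly supported inverse even among distributions. Good classification results under richer deformations of such templates must therefore rest on approximation or on separation, rather than on exact convexity.

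### Limitations

We do not classify the flexible measures whose hull has exactly one singular point. Our example of this kind has an atom at the corner. For $C^{1,1}$ hulls, flexibility depends on the intensities, as Theorem V.2 and Corollary V.5(b) show. Theorem IV.1 then characterizes consistency, but not positivity of the intermediate images. The proof uses compact support of both endpoints, and the constant in Corollary V.5(a) is not effective.

## VII. Conclusions

We represented the consistent segments of planar R-CDT space by commuting operator pencils. In this representation, a singular point of the convex hull forces one pencil to be a fixed operator multiple of the sum of the two. A second singular point forces a translation and an isotropic scaling. This determines all convex classes, and all sliced Wasserstein geodesics to compactly supported measures, through every planar template whose hull has interior and two singular points. When the hull has a $C^{1,1}$ boundary, infinite-dimensional convex classes exist.

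## Appendix A. Proof of Theorem IV.1

Suppose that conditions 1 and 2 hold. The joint spectral measure of $X_\xi,Y_\xi$ at $\Omega$ is a coupling of $\mu^\xi$ and $\nu^\xi$ with monotone support. The only such coupling is the law of $(\widehat\mu(\cdot,\xi),\widehat\nu(\cdot,\xi))$ [14, Ch. 2]. Hence $m_{jk}(\xi)=\langle X_\xi^jY_\xi^k\Omega,\Omega\rangle$, which is a form of degree $j+k$.

Conversely, let the pair be consistent. We work in the complex space $L^2((0,1)\times(0,\pi),\,du\,d\theta/\pi)$, with the bounded functions
$$
w=e^{2i\theta},\qquad f=e^{i\theta}\widehat\mu(u,\xi_\theta),\qquad g=e^{i\theta}\widehat\nu(u,\xi_\theta).
$$
They satisfy $w\bar f=f$ and $w\bar g=g$. Let $N$ be the closed span of the monomials $w^lf^jg^k$ with $l,j,k\ge0$. It is invariant under multiplication by $w$, $f$ and $g$. Put $H=N\ominus wN$, so that
$$
N=H\oplus wH\oplus w^2N .
$$

*Claim (1): the constant function $\Omega=1$ belongs to $H$.*

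Both $e^{i\theta}\cos\theta$ and $e^{i\theta}\sin\theta$ are polynomials in $w$. By consistency, so is $e^{i(j+k)\theta}m_{jk}(\xi_\theta)$. Hence, for $l\ge1$,
$$
\langle w^lf^jg^k,1\rangle=\frac1\pi\int_0^\pi w^l\,e^{i(j+k)\theta}m_{jk}(\xi_\theta)\,d\theta=0 .
$$

*Claim (2): for $\psi,\phi\in H$ and almost every $\theta$,*
$$
\int_0^1\psi(u,\theta)\overline{\phi(u,\theta)}\,du=\langle\psi,\phi\rangle.\tag{A.1}
$$

We have $\langle w^l\psi,\phi\rangle=\langle\psi,w^l\phi\rangle=0$ for $l\ge1$. The left side of (A.1) is thus an integrable function on $(0,\pi)$ whose nonconstant Fourier coefficients all vanish.

*Claim (3): let $Z$ be the compression to $H$ of multiplication by $f$. Then, for $\psi\in H$,*
$$
\widehat\mu(u,\xi_\theta)\,\psi=e^{-i\theta}Z\psi+e^{i\theta}Z^*\psi.\tag{A.2}
$$

For $\phi\in N$ we have $\langle f\psi,w^2\phi\rangle=\langle\psi,wf\phi\rangle=0$. Thus $f\psi\in H\oplus wH$. For $\phi\in H$ we have
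$$
\langle f\psi,w\phi\rangle=\langle\psi,f\phi\rangle=\langle Z^*\psi,\phi\rangle .
$$
Therefore $f\psi=Z\psi+wZ^*\psi$, which is (A.2). The same identity holds for $\widehat\nu$ and the compression $W$ of multiplication by $g$.

*Construction of the pencils.* Define
$$
X_\xi=\xi_1(Z+Z^*)+i\xi_2(Z^*-Z),\qquad Y_\xi=\xi_1(W+W^*)+i\xi_2(W^*-W),
$$
where $\xi_1,\xi_2$ are the coordinates of $\xi$. Then $X_{\xi_\theta}=e^{-i\theta}Z+e^{i\theta}Z^*$, and likewise for $Y$.

Choose a countable dense $\mathbb Q(i)$-linear subspace of $H$ that contains $\Omega$ and is invariant under $Z,Z^*,W,W^*$. Fix a representative of each of its elements. Outside one null set of angles, all linear relations among these elements, and all instances of (A.1) and (A.2), hold on the slice at $\theta$. For such $\theta$, the map $\psi\mapsto\psi(\cdot,\theta)$ extends to a linear isometry $J_\theta:H\to L^2(0,1)$ with
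$$
J_\theta\Omega=1,\qquad J_\theta X_{\xi_\theta}=\widehat\mu(\cdot,\xi_\theta)J_\theta,\qquad J_\theta Y_{\xi_\theta}=\widehat\nu(\cdot,\xi_\theta)J_\theta .
$$

Thus $X_{\xi_\theta}$ and $Y_{\xi_\theta}$ are unitarily equivalent to the restrictions of two multiplication operators to a reducing subspace that contains the constants. They commute, and their joint spectral measure at $\Omega$ is the law of $(\widehat\mu(\cdot,\xi_\theta),\widehat\nu(\cdot,\xi_\theta))$.

Their joint spectrum contains the support of this law. It is also contained in that support, which is the joint spectrum of the two multiplication operators. The support is monotone because both functions are nondecreasing in $u$.

This proves 1–3 for all real multiples of almost every $\xi_\theta$. Commutation and the moments of the spectral measures pass to limits in $\xi$. The spectrum of a normal operator depends continuously on the operator in the Hausdorff metric. Hence 1–3 hold for every $\xi$. ∎

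## Appendix B. Proof of Lemma IV.2

Write $K=K_\mu$. Let $D$ be its diameter and $\omega>0$ its minimal width. A point of $K$ is *exposed* if it is the only point of $K$ on some supporting line.

*Claim (1): there are exposed points $q_m\to p$ with $\rho(q_m)\to0$.*

Otherwise there is $\delta>0$ such that $\rho\ge\delta$ at all exposed points at distance less than $2\delta$ from $p$. Limits and convex combinations of discs in $K$ are discs in $K$, so $\rho$ is upper semicontinuous and concave. By Straszewicz's theorem, every extreme point is a limit of exposed points [15]. The same bound therefore holds at the extreme points at distance less than $2\delta$ from $p$.

Let $q\in\partial K$ be non-extreme, with $|q-p|<\delta$. It lies inside an edge. If the nearer endpoint of that edge is within $\delta$ of $q$, concavity gives $\rho(q)\ge\delta/2$.

Otherwise, $K$ contains a triangle whose base has length $2\delta$ and midpoint $q$, and whose apex has height at least $\omega$ and lies within $D$ of $q$. This triangle contains a disc tangent to its base at $q$, with a positive radius depending only on $\delta$, $\omega$ and $D$.

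Thus $\rho$ is bounded below on $\partial K$ near $p$, which contradicts singularity.

*Claim (2): let $q$ be exposed by the outer unit normal $n$. There are unit vectors $\phi_k$ with*
$$
(X_n-q\cdot n)\phi_k\to0,\qquad(Y_n-h_\nu(n))\phi_k\to0,\tag{B.1}
$$
$$
\sigma^2:=\limsup_k\|(X_{n^\perp}-q\cdot n^\perp)\phi_k\|^2\le8D^3\omega^{-2}\rho(q).\tag{B.2}
$$

A point that maximizes $\alpha+\beta$ on the monotone set $\Gamma_n$ maximizes both coordinates. By condition 3, this point is $(q\cdot n,h_\nu(n))$. Approximate eigenvectors of $X_n+iY_n$ at this point satisfy (B.1).

Define $x_k\in\mathbb R^2$ by $x_k\cdot\xi=\langle X_\xi\phi_k,\phi_k\rangle$. Condition 3 gives $x_k\in K$. Since $x_k\cdot n\to q\cdot n$ and $q$ is exposed, we have $x_k\to q$.

To prove (B.2), translate so that $q=0$. For unit $\xi$ we then have $-D\le X_\xi\le h_\mu(\xi)$. As in the Bhatia–Davis variance inequality [16], we use
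$$
(h_\mu(\xi)-X_\xi)(X_\xi+D)\ge0 .
$$
Test this on $\phi_k$. Since $\langle X_\xi\phi_k,\phi_k\rangle\to0$ and $X_n\phi_k\to0$, we obtain
$$
D\,h_\mu(\xi)\ \ge\ \sigma^2(\xi\cdot n^\perp)^2=\tfrac12\sigma^2\,|\xi+n|^2\,(1-\xi\cdot n).
$$

Put $r=\sigma^2\omega^2/(8D^3)$. Since $\sigma\le D$ and $\omega\le D$, we have $r\le\omega/8$. If $|\xi+n|\ge\omega/(2D)$, the last display gives $h_\mu(\xi)\ge r(1-\xi\cdot n)$. If $|\xi+n|<\omega/(2D)$, then
$$
h_\mu(\xi)\ge h_\mu(-n)-D|\xi+n|\ge\omega/2\ge r(1-\xi\cdot n).
$$
On unit vectors, $r(1-\xi\cdot n)$ is the support function of $B(-rn,r)$. This disc therefore lies in $K$, and it contains $q$. Hence $r\le\rho(q)$, which is (B.2).

*Conclusion.* Apply Claim (2) at each $q_m$, with an exposing normal $n_m$. Let $\psi_m$ be a sufficiently late term of the resulting sequence. Since $q_m\to p$ and $\rho(q_m)\to0$, we can arrange that
$$
\|(X_\xi-p\cdot\xi)\psi_m\|\to0\ \text{ for every }\xi,\qquad\|(Y_{n_m}-h_\nu(n_m))\psi_m\|\to0 .
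$$
Pass to a subsequence along which $n_m\to-e$ and $\langle Y_\xi\psi_m,\psi_m\rangle\to b\cdot\xi$, for some $e$ and $b$. This gives (2). In the limit, $h_\mu(-e)=-p\cdot e$ and $h_\nu(-e)=-b\cdot e$, so condition 3 gives (3).

Finally, let $(\alpha,\beta)\in\Gamma_\xi$. Monotonicity gives $(X_\xi-\alpha)(Y_\xi-\beta)\ge0$. By (2),
$$
0\le\langle(Y_\xi-\beta)\psi_m,(X_\xi-\alpha)\psi_m\rangle\longrightarrow(p\cdot\xi-\alpha)(b\cdot\xi-\beta).
$$
This holds at every point of $\Gamma_\xi$, so the spectral theorem gives (4). ∎

## Appendix C. Proof of Theorem V.2

After a translation and a scaling, we may assume that $\operatorname{diam}K\le1$ and $B(0,r)\subset K$, and that every boundary point lies on a disc of radius $r$ contained in $K$. Here $0<r\le1/2$. Put
$$
\kappa=r^4/4,\qquad\eta=\kappa r/4,\qquad\varepsilon=\eta/4,\qquad\delta=\varepsilon\eta .
$$

*Claim (1): each $q\in\partial K$ lies in a solid ellipse $E_q$ with $B(0,\eta)\subset E_q\subset K$.*

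Let $n$ be the inner unit normal at $q$. Then $B(q+rn,r)\subset K$, $-q\cdot n\ge r$ and $|q|\le1$. Define
$$
E_q=\{(1-s)q+y\,n^\perp:\ y^2\le\kappa s(1+\kappa-s)\}.
$$
This ellipse contains $q$. On it, $0\le s\le1+\kappa$ and $y^2\le2\kappa s$. We check that $E_q\subset K$ in three ranges of $s$.

- If $s\le r^2/2$, then $z=y\,n^\perp-sq$ satisfies $|z|^2\le4\kappa s+2s^2\le2r^2s\le2r\,z\cdot n$. Hence $q+z\in B(q+rn,r)$.
- If $r^2/2\le s\le1$, then $|y|\le sr$. The point is a convex combination of $q$ and a point of $B(0,r)$.
- If $s\ge1$, then $y^2\le2\kappa^2$, and the point has norm at most $3\kappa\le r$.

Conversely, a point of norm at most $\eta$ has $|1-s|\le\eta/r\le\kappa/2$ and $|y|\le2\eta/r=\kappa/2$. For these values, $\kappa s(1+\kappa-s)\ge\kappa^2/4\geq y^2$. Thus $B(0,\eta)\subset E_q$.

*Claim (2): there is a continuous probability density $\varphi$ with support $K$, positive on $B(0,\delta)$, such that $\widetilde\varphi(t,\theta)=P(t)$ for $|t|<\delta$. Here $P$ is a positive multiple of $\eta^2-t^2$.*

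The function $k_{c,s}(x)=(s-|x-c|^2)_+^{1/2}$ has Radon transform
$$
\widetilde k_{c,s}(t,\theta)=\tfrac\pi2\big(s-(t-c\cdot\xi_\theta)^2\big)_+.\tag{C.1}
$$
Write $E_q=T\,B(c,1)$ with $T$ linear. The singular values of $T$ are the semi-axes of $E_q$, so they lie in $[\eta,1]$. It follows that $B(0,\eta)\subset B(c,1)$, and so $|c|\le1-\eta$.

Let $l_{-1},l_0,l_1$ be the Lagrange weights for which $\sum_jl_jQ(j\varepsilon)=Q(1)$ for all polynomials $Q$ of degree at most two. Put
$$
F=k_{c,1}-\sum_{j=-1}^1l_j\,k_{j\varepsilon c,\,4\varepsilon^2}-\frac{1-4\varepsilon^2}{5\varepsilon^2}\big(k_{0,9\varepsilon^2}-k_{0,4\varepsilon^2}\big).
$$
For $|t|<\varepsilon$, the bracket in (C.1) is positive for every term of $F$. Hence
$$
\tfrac2\pi\widetilde F=\big(1-(t-c\cdot\xi_\theta)^2\big)-\big(4\varepsilon^2-(t-c\cdot\xi_\theta)^2\big)-(1-4\varepsilon^2)=0 .
$$
All terms of $F$ except the first are supported in $B(0,3\varepsilon)$. The continuous function $F_q=F\circ T^{-1}$ therefore has the following properties.

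- It vanishes outside $E_q$, and it is bounded uniformly in $q$.
- Outside $B(0,3\varepsilon)$ it is nonnegative, and it is positive at interior points of $E_q$.
- Its integral vanishes over every line at distance less than $\delta$ from the origin.

Choose a dense sequence $q_j$ in $\partial K$, and consider
$$
M\,k_{0,\eta^2}+\sum_{j\ge1}2^{-j}F_{q_j}.
$$
For large $M$, this continuous function is positive on $B(0,3\varepsilon)$. It is then nonnegative everywhere, zero outside $K$, and positive on each segment $[0,q_j)$. The union of these segments is dense in $K$. Normalizing gives $\varphi$, and (C.1) gives the formula for $\widetilde\varphi$.

*Construction of the classes.* Let $\chi$ be real, smooth and even, with compact support in $(-\delta,\delta)$. Put
$$
G^\theta(t)=t+\chi(t)\,(t-p\cdot\xi_\theta).
$$
If $\|\chi\|_{C^4}$ is small, each $G^\theta$ is an increasing diffeomorphism that equals the identity off the support of $\chi$. Also $G^{\theta+\pi}(-t)=-G^\theta(t)$.

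Write the push-forward of $\widetilde\varphi(\cdot,\theta)$ under $G^\theta$ as $\widetilde\varphi(\cdot,\theta)+v(\cdot,\theta)$. With $g^\theta=(G^\theta)^{-1}$, we have
$$
v=(g^\theta)'\,P\circ g^\theta-P\quad\text{for }|t|<\delta,\qquad v=0\quad\text{otherwise}.
$$
This function is smooth and satisfies $v(-t,\theta+\pi)=v(t,\theta)$. Moreover, $\sup_\theta\|v(\cdot,\theta)\|_{C^3}\to0$ as $\|\chi\|_{C^4}\to0$.

Since $\chi$ and $P$ are even, odd powers of $t$ integrate to zero. Hence there are constants $c_{n,j}$ with
$$
\int t^nv\,dt=\int_{-\delta}^\delta\Big[\big((1+\chi)t-\chi\,p\cdot\xi_\theta\big)^n-t^n\Big]P\,dt=\sum_{\substack{0\le j\le n\\ j\text{ even}}}c_{n,j}\,|\xi_\theta|^j\,(p\cdot\xi_\theta)^{n-j}.
$$
This is a form of degree $n$ evaluated at $\xi_\theta$. By Property II-B.2, $v=\widetilde f_\chi$ for a smooth real function $f_\chi$ supported in $B(0,\delta)$. Its integral is zero.

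By the Fourier slice theorem, the Fourier transform of $f_\chi$ at $\zeta$ is bounded by a constant times $(1+|\zeta|)^{-3}\sup_\theta\|v(\cdot,\theta)\|_{C^3}$. Therefore $\|f_\chi\|_\infty\to0$ as $\|\chi\|_{C^4}\to0$. For all $\chi$ as above in a sufficiently small $C^4$ ball, $\varphi_\chi=\varphi+f_\chi$ is thus a continuous probability density with support $K$.

Let $\mu_\chi$ denote either $\varphi_\chi$ or $\frac12\varphi_\chi+\frac12\delta_p$. Since $G^\theta$ fixes $p\cdot\xi_\theta$, in both cases $G^\theta$ pushes the projection of $\mu_0$ forward to that of $\mu_\chi$. Property II-C.1 gives
$$
\widehat\mu_\chi=\widehat\mu_0+\chi(\widehat\mu_0)\,(\widehat\mu_0-p\cdot\xi_\theta).
$$
This expression is affine in $\chi$. It is injective in $\chi$, because the support of each projection of $\mu_0$ contains $(-\delta,\delta)$. Both classes are therefore convex and infinite-dimensional.

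Within each class, all members have the same convex hull. A map $x\mapsto ax+b$ with $a\ge0$ that preserves a convex body is the identity. Hence no member is a homothetic copy of another. ∎
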